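# A conditional-mean proof of *a priori* probabilistic bounds for robust counterpart optimization: Bounded parameters with unknown probability distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic guarantees determine how large the uncertainty set of a robust counterpart must be. Guzman, Matthews and Floudas (2016) bounded the probability that a robust feasible solution violates a linear constraint whose uncertain parameters are independent, bounded, and have means in known ranges. Their theorem covers the box, ellipsoidal, polyhedral, interval + ellipsoidal, and interval + polyhedral sets. We give a short, self-contained proof of the full theorem. The mean of the parameter vector, conditioned on violation, lies outside the uncertainty set, and Jensen's inequality applied to its largest coordinates yields the bound. The argument needs no duality, no set-specific reformulation, and no auxiliary optimization problem. We also derive their ellipsoidal and known-mean bounds, and give a separate direct proof of their *a priori* bound for symmetric distributions.

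## 1. Introduction

A robust counterpart requires a constraint to hold at every parameter point of an uncertainty set. Soyster (1973) included all possible realizations in this set. Ben-Tal and Nemirovski (2000) and Bertsimas and Sim (2004) used smaller sets and bounded the resulting probability of constraint violation. Li et al. (2012) extended these guarantees to five types of set. Guzman et al. (2016) tightened them and allowed the means of the parameters to be known only within ranges. Their main result is their Theorem 1, labeled (GMF1), from which their known-mean bound (GMF2) is obtained by specialization.

The original proof has three stages. A reduction from Li et al. (2012) first replaces the constraint with a normalized one, whose coefficients are defined differently for each set. The moment generating function is then estimated. Finally, the estimate is maximized over all admissible coefficients, which is a nonconvex problem. More general approaches are also available. Bertsimas et al. (2021) treated convex compact sets and sub-Gaussian noise by means of support functions, and Sullivan and Owhadi (2010) obtained Chernoff bounds for convex events from the half-spaces that contain them.

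We present a proof of (GMF1) in which the first and third stages disappear. It works with one point of parameter space, the mean of the violating realizations, and never normalizes the coefficients of the constraint. The complete argument consists of Lemma 1 and the proof of Theorem 1. The later sections recover the other *a priori* theorems of Guzman et al. (2016) and one of their *a posteriori* bounds.

The bounds are due to Guzman et al. (2016), and the individual tools are classical. Conditioning on a convex event to bound its probability is an idea of Csiszár (1984). Choosing a linear function according to a conditional mean is familiar from the level-1 inequality for Boolean functions (O'Donnell, 2014), and tail-conditional means underlie the risk-based uncertainty sets of Bertsimas and Brown (2009). The moment generating function estimate is due to Hoeffding (1963) and was used with ranges of means by Nemirovski and Shapiro (2006). Inequality (5) below is a case of the norm comparisons of Bertsimas et al. (2004). Our contribution is to combine these tools into a direct proof.

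## 2. Background

We consider one uncertain constraint and suppress its index:

$$
\sum_j a_jx_j+\sum_{j\in J}\xi_j\hat a_jx_j\le b,\qquad J=\{1,\dots,n\},\quad n\ge1. \tag{1}
$$

Fix a point $x$, whose entries may be continuous or integer. Set $w_j:=\hat a_jx_j$ and $h:=b-\sum_ja_jx_j$. The event that (1) is violated is

$$
V:=\{w^\top\xi>h\}.
$$

The point $x$ is *robust feasible* for an uncertainty set $U$ if

$$
w^\top u\le h\qquad\forall u\in U. \tag{2}
$$

Table 1 lists the five sets, each with a size parameter $\Delta\ge0$. Every one of them is a $p$-norm ball of radius $\Delta$, possibly intersected with the cube $[-1,1]^n$. The constant $\delta^{(1)}$ of Guzman et al. (2016) equals $n^{1/p}$.

**Table 1:** Uncertainty sets and associated constants.

| Set $U$ | Definition | $p$ | $\delta^{(1)}$ |
|---|---|---|---|
| Box | $\lVert u\rVert_\infty\le\Delta$ | $\infty$ | $1$ |
| Ellipsoidal | $\lVert u\rVert_2\le\Delta$ | $2$ | $\sqrt n$ |
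| Interval + ellipsoidal | $\lVert u\rVert_2\le\Delta,\ \lVert u\rVert_\infty\le1$ | $2$ | $\sqrt n$ |
| Polyhedral | $\lVert u\rVert_1\le\Delta$ | $1$ | $n$ |
| Interval + polyhedral | $\lVert u\rVert_1\le\Delta,\ \lVert u\rVert_\infty\le1$ | $1$ | $n$ |

Throughout, $U$ is one of these sets, and we make the following assumption.

**(A)** The random variables $\xi_1,\dots,\xi_n$ are independent, take values in $[-1,1]$, and satisfy $|\mathbf E[\xi_j]|\le\mu_j$.

We take $\mu_j\le1$, since replacing a larger value by $1$ preserves (A) and only lowers the bounds. Define

$$
G_j(\theta):=\cosh\theta+\mu_j\sinh\theta .
$$

## 3. Preliminaries

We require one lemma.

**Lemma 1.** *Assume (A) and $\Pr\{V\}>0$, and let $m:=\mathbf E[\xi\mid V]$.*

*(i) If $x$ is robust feasible, then $\|m\|_p>\Delta$.*

*(ii) For every $t\in\mathbb R^n$,*

$$
\Pr\{V\}\le e^{-t^\top m}\prod_{j\in J}G_j(|t_j|).
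$$

*Proof.* (i) The point $m$ is an average of points of the cube that satisfy $w^\top\xi>h$. Thus $m$ lies in the cube and $w^\top m>h$, so $m\notin U$ by (2). A point of the cube that is not in $U$ has $p$-norm greater than $\Delta$.

(ii) A convex function lies below its chords, so

$$
e^{zy}\le\cosh z+y\sinh z\qquad\forall y\in[-1,1],\ z\in\mathbb R. \tag{3}
$$

Taking expectations gives $\mathbf E[e^{t_j\xi_j}]\le G_j(|t_j|)$. Then

$$
\Pr\{V\}\,e^{t^\top m}\overset{1}{\le}\Pr\{V\}\,\mathbf E[e^{t^\top\xi}\mid V]\le\mathbf E[e^{t^\top\xi}]\overset{2}{\le}\prod_{j\in J}G_j(|t_j|),
$$

where relation 1 is Jensen's inequality and relation 2 uses independence. $\square$

Note that $m$ is a deterministic vector, so $t$ may be chosen to depend on it.

## 4. *A Priori* Bounds

The results are ordered by increasing knowledge of the distributions. They keep the numbers and labels used by Guzman et al. (2016).

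### 4.1. Bounded parameters with means in known ranges

**Theorem 1.** *Assume (A), and let $x$ be robust feasible for any set of Table 1. Let $K$ index the $r:=\lceil\delta^{(1)}\rceil$ largest $\mu_j$. Then*

$$
\Pr\{V\}\le\inf_{\theta>0}\ \exp\Big(-\theta\Delta+\sum_{k\in K}\ln G_k(\theta)\Big). \tag{GMF1}
$$

*The bound is less than $1$ if $\Delta>\sum_{k\in K}\mu_k$. Otherwise it equals $1$, the limit as $\theta\to0$.*

*Proof.* We may assume $\Pr\{V\}>0$. Let $m$ be as in Lemma 1, and let $S$ index the $r$ largest $|m_j|$. We claim that

$$
\sum_{j\in S}|m_j|\ge\|m\|_p. \tag{4}
$$

For $p=\infty$ and $p=1$ this is an equality, as $r=1$ and $r=n$, respectively. For $p=2$,

$$
\Big(\sum_{j\in S}|m_j|\Big)^2=\sum_{j\in S}m_j^2+\sum_{\substack{k,\ell\in S\\k\ne\ell}}|m_km_\ell|\ \ge\ \sum_{j\in J}m_j^2, \tag{5}
$$

because there are $r^2-r\ge n-r$ cross terms, and each is at least as large as every $m_j^2$ with $j\notin S$.

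Given $\theta>0$, set $t_j=\pm\theta$ for $j\in S$, with the sign of $m_j$ (either sign if $m_j=0$). Set $t_j=0$ for $j\notin S$. By (4) and Lemma 1(i), $t^\top m>\theta\Delta$. Since $G_j(0)=1$, Lemma 1(ii) gives

$$
\Pr\{V\}\le e^{-\theta\Delta}\prod_{j\in S}G_j(\theta)\le e^{-\theta\Delta}\prod_{k\in K}G_k(\theta).
$$

The last step holds because $|S|=|K|$ and $G_j(\theta)$ increases with $\mu_j$. This proves (GMF1).

For the final assertion, the exponent in (GMF1) vanishes at $\theta=0$ and has slope $\sum_{k\in K}\mu_k-\Delta$ there. If this slope is negative, the bound is less than $1$. Otherwise the exponent is nonnegative for all $\theta>0$, as $\ln G_k(\theta)\ge\mu_k\theta$ by (3). $\square$

**Remark 1.** Guzman et al. (2016) write a minimum in (GMF1). We write an infimum because it need not be attained.

**Remark 2.** Linearity of the constraint was used only to show that $m$ violates it. Suppose instead that the constraint is $f(\xi)\le0$, where $f$ is continuous and concave on the cube and $f\le0$ on $U\cap[-1,1]^n$. With $V=\{f(\xi)>0\}$, Jensen's inequality gives $f(m)\ge\mathbf E[f(\xi)\mid V]>0$. Theorem 1 therefore holds for such constraints with the same proof.

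**Example 1.** Let $\xi_1,\dots,\xi_4$ be independent uniform signs. The constraint $\xi_1+\dots+\xi_4\le3$ holds on the interval + ellipsoidal set with $\Delta=1.5$. It is violated only when all four signs are positive, so $m=(1,1,1,1)$ and $\|m\|_2=2>\Delta$. Here $r=2$, and (4) holds with equality. The proof takes $t=(\theta,\theta,0,0)$ and returns $\Pr\{V\}\le e^{-1.5\theta}\cosh^2\theta$.

A different choice of $t$ gives the variant for ellipsoidal sets.

**Corollary 1.1.** *Assume (A), and let $x$ be robust feasible for the ellipsoidal or interval + ellipsoidal set. With $\bar\mu:=\max_j\mu_j$ and $\bar G(\theta):=\cosh\theta+\bar\mu\sinh\theta$,*

$$
\Pr\{V\}\le\inf_{\theta>0}\ \exp\Big(-\theta\Delta+n\ln\bar G\big(\theta/\sqrt n\big)\Big). \tag{GMF1$'$}
$$

*The bound is less than $1$ if $\Delta>\bar\mu\sqrt n$, and equals $1$ otherwise.*

*Proof.* Let $g:=\ln\bar G$. On $[0,\infty)$ we have $0\le g'\le1$ and $g''=1-(g')^2$. Thus $g'$ is nondecreasing, so $g''$ is nonincreasing and $g'$ is concave. As $g'(0)\ge0$, the ratio $g'(z)/z$ is nonincreasing for $z>0$. Hence $s\mapsto g(\sqrt s)$ is concave on $[0,\infty)$.

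Assume $\Pr\{V\}>0$ and take $t=\theta m/\|m\|_2$. Then $t^\top m>\theta\Delta$ by Lemma 1(i), and $\sum_jt_j^2=\theta^2$. Lemma 1(ii) and concavity give

$$
\ln\Pr\{V\}\le-\theta\Delta+\sum_{j\in J}g\Big(\sqrt{t_j^2}\Big)\le-\theta\Delta+n\,g\big(\theta/\sqrt n\big).
$$

The final assertion follows as in Theorem 1. $\square$

### 4.2. Bounded parameters with known means

**Theorem 2.** *Assume (A) with every $\mu_j=0$. Let $x$ be robust feasible for a set of Table 1 with $0\le\Delta\le\delta^{(1)}$. Put $\rho:=\Delta/\delta^{(1)}$, $\alpha:=1-\rho$, and $\beta:=1+\rho$. Then, with $0^0=1$,*

$$
\Pr\{V\}\le(\alpha^\alpha\beta^\beta)^{-\delta^{(1)}/2}. \tag{GMF2}
$$

*For the ellipsoidal and interval + ellipsoidal sets, moreover,*

$$
\Pr\{V\}\le(\alpha^\alpha\beta^\beta)^{-n/2}. \tag{GMF2$'$}
$$

*Proof.* Substituting $z=\operatorname{artanh}\rho$, or passing to the limit if $\rho\in\{0,1\}$, gives

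$$
\lambda:=\inf_{z>0}e^{-\rho z}\cosh z=(\alpha^\alpha\beta^\beta)^{-1/2}\le1.
$$

For $p\in\{1,\infty\}$, the constant $\delta^{(1)}$ is an integer and (GMF1) equals $\lambda^{\delta^{(1)}}$. For $p=2$, setting $\theta=z\sqrt n$ in (GMF1′) gives $\lambda^n$, which is at most $\lambda^{\sqrt n}$. $\square$

### 4.3. Bounded parameters with symmetric distributions

The remaining *a priori* theorem is independent of Theorem 1. Guzman et al. (2016) deduced it from the reduction of Li et al. (2012) and Theorem 1.1 of Dzindzalieta et al. (2012). We prove it without citing either result. The argument is a stopping-time form of the induction of Dzindzalieta et al. It uses summation by parts and reflection, as in the classical contraction principle for tail probabilities (see Kwapień and Woyczyński, 1992).

**Theorem 3.** *Let $\xi_1,\dots,\xi_n$ be independent, symmetric about $0$, and supported in $[-1,1]$. Let $x$ be robust feasible for any set of Table 1. Then*

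$$
\Pr\{V\}\le\frac1{2^{\tilde n}}\sum_{k=\lceil(\Delta+\tilde n)/2\rceil}^{\tilde n}\binom{\tilde n}{k}, \tag{GMF3}
$$

*where $\tilde n:=n+1-\operatorname{sgn}\Delta$ if $\lceil\Delta\rceil+n$ is even, and $\tilde n:=n-\operatorname{sgn}\Delta$ otherwise.*

*Proof.* Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs, and let $W_k:=\varepsilon_1+\dots+\varepsilon_k$, with $W_0=0$. The right side of (GMF3) is $\Pr\{W_{\tilde n}\ge\Delta\}$. Put $q:=\max\{\lceil\Delta\rceil-1,0\}$, and choose $N\in\{n-1,n\}$ with $N-q$ odd. It suffices to show that

$$
\Pr\{V\}\le\Pr\{W_N>q\}. \tag{6}
$$

Indeed, if $\Delta>0$, then $N=\tilde n$ and $\{W_N>q\}=\{W_N\ge\Delta\}$. If $\Delta=0$, then $N$ and $\tilde n$ are odd and both bounds equal $1/2$.

Condition on $|\xi_1|,\dots,|\xi_n|$. Then $w^\top\xi$ is distributed as $\sum_jc_j\varepsilon_j$, where $c_1\ge\dots\ge c_n\ge0$ are the numbers $|w_j\xi_j|$ in sorted order. As $q\le\Delta$, the set $U$ contains every vector in $\{-1,0,1\}^n$ with at most $q$ nonzero entries. Together with $|\xi_j|\le1$, relation (2) therefore gives $h\ge\sum_{j\le\min(q,n)}c_j$.

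Let $\tau$ be the first $k\in\{0,\dots,n\}$ with $W_k=q$, or $\tau=n$ if there is none. Then $W_k\le\min(k,q)$ for $k\le\tau$. For $1\le k\le\tau$, define the nonnegative numbers $d_k:=c_k-c_{k+1}$ if $k<\tau$, and $d_k:=c_k$ if $k=\tau$. Summation by parts gives

$$
\sum_{j\le\tau}c_j\varepsilon_j=\sum_{k\le\tau}d_kW_k\le\sum_{k\le\tau}d_k\min(k,q)=\sum_{j\le\min(\tau,q)}c_j\le h.
$$

Violation thus requires $\tau<n$ and $\sum_{j>\tau}c_j\varepsilon_j>0$.

Given $\tau=k<n$, the signs after time $k$ remain independent and uniform. The last sum is therefore positive with probability at most $1/2$. Also $W_k=q$, so $k\equiv q\pmod2$ and $N-k$ is odd and positive. Hence $W_N>q$ with probability exactly $1/2$. It follows that

$$
\Pr\Big\{\sum_jc_j\varepsilon_j>h\Big\}\le\tfrac12\Pr\{\tau<n\}\le\Pr\{W_N>q\}.
$$

Averaging over $|\xi_1|,\dots,|\xi_n|$ proves (6). $\square$

## 5. *A Posteriori* Bounds

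When the solution is known, its own coefficients can be used in Lemma 1(ii). This recovers the usual Chernoff estimate.

**Theorem 4.** *Under (A), every point $x$ satisfies*

$$
\Pr\{V\}\le\inf_{\theta>0}\ \exp\Big(-\theta h+\sum_{j\in J}\ln G_j(\theta|w_j|)\Big). \tag{GMF4}
$$

*Proof.* If $\Pr\{V\}>0$, take $t=\theta w$ in Lemma 1(ii) and use $w^\top m>h$. $\square$

We do not treat the *a posteriori* bound (GMF5) for symmetric distributions.

## 6. Comparison of proofs

Table 2 matches each step of the original proof of Theorem 1 with its replacement.

**Table 2:** Steps in the two proofs of (GMF1).

| Task | Guzman et al. (2016) | This work |
|---|---|---|
| Use robust feasibility | Cited reduction, with normalized coefficients defined for each set | $m\notin U$ |
| Handle the interval constraint | Separate normalizations for the two intersected sets | $m$ lies in the cube |
| Estimate the moment generating function | Chord inequality | Chord inequality |
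| Remove the dependence on $x$ | Nonconvex maximization by vertex classification and exchange (their Lemma 2), with an ordering of logarithmic derivatives | Keep the $r$ largest coordinates of $m$ |
| Handle noninteger $\delta^{(1)}$ | Log-convexity estimate for the fractional term | No separate step |

The original proof can be shortened by replacing its Lemma 2 with the inequality $G_j(\theta s)\le G_j(\theta)^s$ for $s\in[0,1]$ and a fractional knapsack argument. That version still needs the reduction, which for the intersected sets rests on a dual reformulation or a separation argument. The present proof needs none of these steps, because the conditional mean already lies in the cube and every nonzero $|t_j|$ equals $\theta$.

## 7. Conclusions

For independent bounded parameters with means in known ranges, bound (GMF1) follows for all five uncertainty sets from one observation: the mean of the violating realizations is itself a violating point. Jensen's inequality and an elementary norm comparison complete the proof. Other choices of the vector $t$ give (GMF1′) and (GMF4), and the known-mean bounds follow by specialization. Under symmetry, a separate stopping-time argument gives (GMF3) directly from robust feasibility.
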